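\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Which minimum divergence estimators are\\ Maximum Likelihood estimators?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When likelihood is defined through large deviations of the empirical measure,
i.i.d.\ weights turn Maximum Likelihood into a minimum divergence method. We
solve the converse problem for all sampling schemes which commute with grouping
of the data, whatever their dependence and their large deviation speed. For
$\varphi$ finite and convex on $(0,\infty)$, minimum $\varphi$-divergence is
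Maximum Likelihood under such a scheme, in all models with finitely many cells
of positive probability, if and only if $\varphi$ is the Chernoff function of a
nonnegative infinitely divisible weight, possibly made affine beyond some point.
The Hellinger and Jensen--Shannon criteria are thus likelihoods. The Pearson,
Jeffreys and total variation criteria are not, nor are the density power
divergences of positive order.
\end{abstract}

\section{Motivation and context}

Broniatowski and Cao \cite{BC} proposed that the sampling scheme should decide
which divergence is used for inference. They measure the likelihood of a
parameter by the exponential order of the probability that a virtual sample,
drawn under this parameter, has an empirical measure close to the observed one.
Simple sampling gives the Kullback--Leibler divergence. Fixed sample points
carrying i.i.d.\ copies of a weight $W$ give the divergence generated by the
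Chernoff function of $W$.

This principle selects among divergences only if some of them cannot be reached
by any scheme. We therefore ask the converse question. Given a minimum divergence
estimator, is there a way of drawing the data, with any dependence whatsoever,
under which it is the Maximum Likelihood estimator (MLE)?

Earlier work goes from the scheme to the divergence. Large deviations for
weighted empirical measures are studied in \cite{BB,GG,Najim}, and for
exchangeable weights in \cite{TW}. Broniatowski \cite{Br21} develops the
likelihood interpretation of the power divergences. Broniatowski and Stummer
\cite{BS} study which divergence functions are Chernoff functions, that is, which
ones can be reached with i.i.d.\ weights and fixed sample points. Subordinators
and Dirichlet processes are treated in \cite{LS}, and two-parameter Dirichlet
processes in \cite{Feng}. We know of no earlier result which excludes a
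$\varphi$-divergence for all schemes. The data processing inequality
characterizes $\varphi$-divergences among decomposable ones (see \cite{Jiao} and
the references there), but it does not distinguish between them.

The difficulty is that an estimator does not determine its criterion. The rate
function may be an increasing transform of the divergence, as happens for
normalized weights \cite{Br21}. A priori this transform may depend on the data
and may be discontinuous, so that identifying Legendre transforms does not
settle the question.

We proceed as follows. A sampling scheme is only required to commute with
grouping of the observations. Section \ref{sec:LD} shows that, for every such
scheme, the derivatives of the likelihood with respect to the data and to the
model are linked by the cumulant generating function of a nonnegative infinitely
divisible weight. If the scheme has no giant clusters, then at each point of
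differentiability its likelihood equation is a minimum divergence equation
(Theorem \ref{th:score}). This extends the thesis of \cite{BC} to dependent
sampling.

Section \ref{sec:main} contains the main result, Theorem \ref{th:main}. A
$\varphi$-divergence is a Maximum Likelihood criterion on all finite spaces
exactly when the inverse of $\varphi'$ is the moment generating function of a
positive random variable. The new part is the necessity. The sufficiency adapts
known constructions.

Section \ref{sec:ex} reviews the classical criteria. In particular, Pearson's
minimum chi-square is not Maximum Likelihood under any scheme, even with three
cells. Section \ref{sec:dec} shows that real analytic decomposable criteria with
a negative mixed derivative yield no further Fisher consistent example.

\subsection{Notation}

\subsubsection{Divergences}

As in \cite{BC}, data are compared with a model through a finite partition of the
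sample space, so we work with $k$ cells. The set of probability vectors with $k$
positive entries is $\Delta_k$, and $|\cdot|$ is the $\ell^1$ norm. For $Q,P$ in
$\Delta_k$ we write $x_j:=q_j/p_j$.

A \emph{divergence function} is a convex function
$\varphi:(0,\infty)\to[0,\infty)$ which vanishes at $1$ but not on a whole
neighborhood of $1$. No smoothness is assumed. The divergence
\[
\phi(Q,P):=\sum_{j=1}^k p_j\,\varphi(q_j/p_j)
\]
is jointly convex, locally Lipschitz, and positive for $Q\ne P$. Put
\[
\Lambda(t):=\sup_{x>0}\{tx-\varphi(x)\},\qquad
\beta:=\lim_{x\to\infty}\varphi(x)/x\in[0,\infty].
\]
The power divergence function $\varphi_\gamma$ is defined by
$\varphi_\gamma''(x)=x^{\gamma-2}$ and $\varphi_\gamma(1)=\varphi_\gamma'(1)=0$.

Let $D$ be a function on $\Delta_k\times\Delta_k$ which is finite at $(Q,P)$. We
call $(t,-y)\in\R^{2k}$ a \emph{subgradient} of $D$ at $(Q,P)$ if
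\[
D(Q',P')\ge D(Q,P)+\langle t,Q'-Q\rangle-\langle y,P'-P\rangle
-o(|Q'-Q|+|P'-P|).
\]
If $t_j\in\partial\varphi(x_j)$ and $y_j=\Lambda(t_j)$ for all $j$, then $(t,-y)$
is a subgradient of $\phi$, by Fenchel's inequality.

\subsubsection{Weights}

The Chernoff function of a weight $W$ is
$\varphi^W(x):=\sup_t\{tx-\log\EE e^{tW}\}$. For a finite measure $\nu$ on
$[0,\infty)$ let
\begin{equation}\label{eq:M}
M(t):=\int\frac{e^{wt}-1}{w}\,\nu(dw),\qquad\text{so that}\qquad
M'(t)=\int e^{wt}\,\nu(dw),
\end{equation}
the first integrand being $t$ at $w=0$. By the L\'evy--Khintchine formula, these
are the cumulant generating functions of the nonnegative infinitely divisible
weights with finite mean. Each $M$ is convex and nondecreasing, and $M'$ is
log-convex if $\nu\neq0$. We denote by $\mathcal M$ the class of those $M$ for
which $\nu$ has finite support. It is stable under $M\mapsto M(\cdot+s)-M(s)$ and
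under $M\mapsto M(c\,\cdot)/c$, $c>0$.

\subsubsection{Sampling schemes}

A \emph{sampling scheme} specifies, for every $n$, every finite set $S$ and every
probability $P$ on $S$, the law $\PP_P$ of a sample $(X_1,\dots,X_n)\in S^n$,
subject to two conditions.
\begin{enumerate}
\item[(S1)] Each $X_i$ has law $P$.
\item[(S2)] For every map $g$ from $S$ to a finite set, $(g(X_1),\dots,g(X_n))$
has law $\PP_{P\circ g^{-1}}$.
\end{enumerate}
The empirical measure of the sample is $P_n$. No relation between different
values of $n$ is required.

Condition (S2) says that grouping the cells before or after sampling makes no
difference. It holds for i.i.d.\ sampling, for samples with randomly duplicated
records, for bootstrap and iterated bootstrap samples drawn from i.i.d.\ data, and
for P\'olya urns and other species sampling models. It rules out designs which use
a structure on $S$, such as stratification on the observed variable. Unlike in the
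weighted scheme of \cite{BC}, the sample points are not held fixed: all the
randomness of the sample enters the likelihood.

\section{Large deviation and maximum likelihood under general sampling}
\label{sec:LD}

\subsection{The likelihood of a sampling scheme}

Fix a scheme and a \emph{speed}, that is, a positive sequence $a_n\to\infty$. For
$Q,P\in\Delta_k$ define
\begin{equation}\label{eq:R}
R(Q,P):=-\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{a_n}
\log\PP_P(|P_n-Q|<\varepsilon)\in[0,\infty].
\end{equation}
This quantity always exists, and it is the rate function whenever a large
deviation principle holds. Following \cite{BC}, an MLE at the observed
frequencies $Q$, in a model $\mathcal P_\Theta\subset\Delta_k$, is a minimizer of
$R(Q,\cdot)$ over $\mathcal P_\Theta$.

We call $D$ a \emph{Maximum Likelihood criterion on $k$ cells} if, for some scheme
and some speed, every MLE minimizes $D(Q,\cdot)$ over the model, for every
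$Q\in\Delta_k$ and every model in $\Delta_k$. Considering models with two elements
shows that this is equivalent to
\begin{equation}\label{eq:order}
D(Q,P)<D(Q,P')\ \Longrightarrow\ R(Q,P)<R(Q,P')
\qquad(Q,P,P'\in\Delta_k).
\end{equation}

We first show that every scheme is a weighted one. The representation is in the
spirit of Kingman \cite{Kingman}. Samples of this form are the generalized divide
and color models of \cite{ST}.

\begin{lem}\label{lem:partition}
For every scheme and every $n$ there is a random partition of $\{1,\dots,n\}$,
whose law does not depend on $S$ or $P$, such that $\PP_P$ is obtained by giving
its blocks i.i.d.\ labels with law $P$.
\end{lem}

\begin{proof}
Let $U_m$ be uniform on $\{1,\dots,m\}$, and let $\pi_m$ be the partition defined
by the ties of a sample drawn under $U_m$. Apply (S2) to permutations. Given
$\pi_m$, the labels of the blocks form a uniform sample without replacement, whose
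law is within $n^2/m$ of that of an i.i.d.\ sample in total variation. Along a
subsequence of $m=r!$, $\pi_m$ converges in law to some $\pi$. Every $P$ with
rational entries is an image of $U_{r!}$ for large $r$, so $\pi$ represents
$\PP_P$ for such $P$.

Now apply the scheme to a maximal coupling of $P$ and $P'$ on $S\times S$. By (S1)
and (S2), $\PP_P$ and $\PP_{P'}$ are within $n|P-P'|$ in total variation. The
representation therefore extends to all $P$.
\end{proof}

Consequently
\[
P_n=\sum_i V_i\,\delta_{Y_i},\qquad \sum_iV_i=1,
\]
where $nV_i$ are the block sizes and the labels $Y_i$ are i.i.d.\ with law $P$,
independent of the $V_i$'s. The scheme has \emph{no giant clusters} if
$a_n^{-1}\log\PP(\max_iV_i>\eta)\to-\infty$ for every $\eta>0$.

\begin{lem}\label{lem:lsc}
$R$ is lower semicontinuous on $\Delta_k\times\Delta_k$.
\end{lem}

\begin{proof}
If $P\ge(1-h)P'$ coordinatewise, labels with law $P$ are obtained from labels with
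law $P'$ by redrawing each one, from a suitable law, with probability $h$. Given
the partition and the old labels, the redrawn blocks have total mass at most $2h$
with probability at least $1/2$. Hence, if $|Q-Q'|+4h<\varepsilon/2$,
\[
\PP_P(|P_n-Q|<\varepsilon)\ge\tfrac12\,\PP_{P'}(|P_n-Q'|<\varepsilon/2).
\]
So $R(Q',P')\ge-\limsup_n a_n^{-1}\log\PP_P(|P_n-Q|<\varepsilon)$ for all
$(Q',P')$ near $(Q,P)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The likelihood equations}

Given $t\in\R^k$, we consider two cases. In the \emph{general case} the scheme is
arbitrary and $J:=\{1,\dots,k\}$. In the \emph{special case} the scheme has no
giant clusters and $J:=\{j:t_j=\max_lt_l\}$. The following comparison is the main
tool of the paper. It is proved in Section \ref{sec:proof}.

\begin{lem}\label{lem:comparison}
Let $R(Q,P)<\infty$. Let $t,\rho,b\in\R^k$ satisfy
\begin{equation}\label{eq:adm}
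\sum_j\rho_j=0,\qquad b_j\ge0\ \ (j\in J),\qquad
\sum_j(\rho_j+wb_j)e^{wt_j}\ge0\ \ (w\ge0).
\end{equation}
Put $P^h:=P+h\rho$ and $t^h_j:=t_j+hb_j/p^h_j$. There are a constant $C$ and, for
each $A\ge1$, a constant $C_A$ with the following property. For all sufficiently
small $h>0$, depending on $A$, some $Q^h$ satisfies $|Q^h-Q|\le C_Ah$ and
\begin{equation}\label{eq:comparison}
R(Q^h,P^h)-\langle t^h,Q^h\rangle\le R(Q,P)-\langle t,Q\rangle+Ch/A .
\end{equation}
\end{lem}

\begin{theo}\label{th:score}
Consider any sampling scheme and any speed, and let $(t,-y)$ be a subgradient of
$R$ at $(Q,P)$. There are $M\in\mathcal M$ and $\kappa\in\R$ such that
\begin{equation}\label{eq:score}
y_j=\kappa+M(t_j),\qquad M'(t_j)\le q_j/p_j\qquad(1\le j\le k).
\end{equation}
If the scheme has no giant clusters, $M$ can be chosen so that moreover
$M'(t_j)=q_j/p_j$ whenever $t_j<\max_lt_l$.
\end{theo}

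\begin{proof}
Let $(\rho,b)$ satisfy (\ref{eq:adm}). Inserting the subgradient inequality in
(\ref{eq:comparison}) gives
\[
-h\langle\rho,y\rangle-\langle t^h-t,Q^h\rangle\le Ch/A+o(h).
\]
Divide by $h$, let $h\to0$ and then $A\to\infty$. This yields
\begin{equation}\label{eq:dual}
\langle\rho,y\rangle+\langle b,x\rangle\ge0 .
\end{equation}

Adding constants to $t$ and to $y$ changes neither the hypothesis nor the
conclusion. So assume $\max_jt_j=t_1=0$ and $y_1=0$. Consider the following
vectors of $\R^k\times\R^k$, where the $e_j$'s form the canonical basis:
\[
v_w:=\Big(\Big(\frac{e^{wt_j}-1}{w}\Big)_j,\ (e^{wt_j})_j\Big)\quad
(0\le w\le\infty),\qquad (0,e_j)\quad(j\in J).
\]
Here $v_0$ and $v_\infty$ are defined by continuity, and $v_\infty$ is a sum of
vectors $(0,e_j)$ with $j\in J$. These vectors form a compact set on which the sum
of the last $k$ coordinates is at least $1$. The convex cone which they generate
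is therefore closed.

Suppose that $(y,x)$ is not in this cone. Then some linear form $(\rho,b)$ is
nonnegative on the cone and negative at $(y,x)$. All these vectors have first
coordinate $0$, so we may choose $\rho_1$ such that $\sum_j\rho_j=0$. Then
(\ref{eq:adm}) holds and (\ref{eq:dual}) fails, a contradiction. Hence $(y,x)$ is
a finite nonnegative combination of vectors $v_w$, $w<\infty$, and $(0,e_j)$,
$j\in J$. The coefficients of the $v_w$'s define $\nu$ in (\ref{eq:M}). The two
choices of $J$ give the two assertions.
\end{proof}

\begin{rem}\rm
Suppose that there are no giant clusters. Let $\widehat\theta$ be an interior MLE
in a differentiable model, and let $R$ be differentiable at
$(Q,P_{\widehat\theta})$. Put $\psi(x):=\sup\{sx-M(s):s\le\max_lt_l\}$. The
theorem gives $t_j\in\partial\psi(x_j)$ and $y_j=\kappa+x_jt_j-\psi(x_j)$. The
likelihood equation thus reads
\[
\sum_j\big(x_jt_j-\psi(x_j)\big)\nabla p_j(\widehat\theta)=0,
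\]
which is the estimating equation of the $\psi$-divergence. In general $\psi$
depends on $(Q,P_{\widehat\theta})$.
\end{rem}

\section{Divergences associated to sampling schemes}\label{sec:main}

\begin{theo}\label{th:main}
For a divergence function $\varphi$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every $k$, $\phi$ is a Maximum Likelihood criterion on $k$ cells.
The scheme and the speed may depend on $k$.
\item[(b)] $\varphi$ is differentiable, and there is a random variable $Z>0$ such
that
\begin{equation}\label{eq:Z}
\EE e^{tZ}<\infty\quad\text{and}\quad\varphi'\big(\EE e^{tZ}\big)=t
\qquad\text{for all }t<\beta .
\end{equation}
\item[(c)] There are one scheme and one speed such that $R=\phi$ on
$\Delta_k\times\Delta_k$ for every $k$, also with $\liminf$ in place of $\limsup$
in (\ref{eq:R}).
\end{enumerate}
\end{theo}

Under (b), let $M$ be given by (\ref{eq:M}) with $\nu$ the law of $Z$. Then
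$\Lambda'=M'$ on $(-\infty,\beta)$ and $\Lambda(0)=0$, while $\Lambda=\infty$
beyond $\beta$. Hence (b) amounts to
\begin{equation}\label{eq:chernoff}
\varphi(x)=\sup_{t<\beta}\{tx-M(t)\}.
\end{equation}
So $\varphi$ is the Chernoff function of a nonnegative infinitely divisible weight
with mean $1$ and no drift, continued affinely once its slope reaches $\beta$.

Clearly (c) implies (a). We prove the other two implications in turn.

\subsection{From the estimator to the divergence function}

The next lemma transfers Theorem \ref{th:score} from $R$ to any criterion
satisfying (\ref{eq:order}). The unknown transform linking the two leaves only a
vector $u$, which is the same on a whole level set. The penalization in the proof
is a standard device of nonsmooth analysis \cite{CLSW}.

\begin{lem}\label{lem:transfer}
Let $D$ be a locally Lipschitz Maximum Likelihood criterion on $k$ cells. Let
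$Q_0\in\Delta_k$, and let $s_1<s_2$ be interior points of the range of
$D(Q_0,\cdot)$. There are $Q$ arbitrarily close to $Q_0$, $s\in(s_1,s_2)$ and
$u\in\R^k$ with the following property. Suppose that $D(Q,P)=s$, that $P$ is not a
local minimizer of $D(Q,\cdot)$, and that $(\tau,-y)$ is a subgradient of $D$ at
$(Q,P)$. Then for some $M\in\mathcal M$ and $\kappa\in\R$,
\begin{equation}\label{eq:transfer}
y_j=\kappa+M(\tau_j+u_j),\qquad M'(\tau_j+u_j)\le x_j\qquad(1\le j\le k).
\end{equation}
\end{lem}

\begin{proof}
Define $F(Q,s):=\sup\{R(Q,P):D(Q,P)<s\}$, with $\sup\emptyset=0$. By Lemma
\ref{lem:lsc}, $F$ is a supremum of lower semicontinuous functions, hence lower
semicontinuous. By (\ref{eq:order}),
\begin{equation}\label{eq:RF}
R(Q,P)\ge F(Q,D(Q,P)).
\end{equation}
If $P$ is not a local minimizer of $D(Q,\cdot)$, it is a limit of points where
$D(Q,\cdot)$ is smaller, and Lemma \ref{lem:lsc} gives equality in (\ref{eq:RF}).

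For $s<s'$ in the range of $D(Q_0,\cdot)$, which is an interval, choose $P,P'$
with $s\le D(Q_0,P)<D(Q_0,P')<s'$. Then
\[
F(Q_0,s)\le R(Q_0,P)<R(Q_0,P')\le F(Q_0,s').
\]
So $F(Q_0,\cdot)$ is finite and strictly increasing on $[s_1,s_2]$. Let $\bar s$ be
the midpoint, and choose $\lambda>0$ with
$F(Q_0,\bar s)+\lambda\log2<F(Q_0,s_2)$.

Let $B\subset\Delta_k$ be a closed ball around $Q_0$. The function
\[
F(Q,s)+K\|Q-Q_0\|_2^2-\lambda\log(s-s_1)
\]
attains a finite minimum on $B\times(s_1,s_2]$, at some $(Q_K,s_K)$. Comparison
with $(Q_0,\bar s)$ shows that $Q_K\to Q_0$ as $K\to\infty$. By lower
semicontinuity and the choice of $\lambda$, it also shows that $s_K<s_2$ for large
$K$. Fix a large $K$ and write $(Q,s)$ for this interior minimizer. With
$c:=\lambda/(s-s_1)>0$ and $u:=-2K(Q-Q_0)/c$,
\[
F(Q',s')\ge F(Q,s)+c\langle u,Q'-Q\rangle+c(s'-s)-o(|Q'-Q|+|s'-s|).
\]
Take $s'=D(Q',P')$ and use (\ref{eq:RF}), with equality at $(Q,P)$. It follows that
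$(c(\tau+u),-cy)$ is a subgradient of $R$ at $(Q,P)$. Apply Theorem
\ref{th:score} and replace $M$ by $M(c\,\cdot)/c$.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
Let $G:=\{(x,\tau):x>0,\ \tau\in\partial\varphi(x)\}$. We first prove that for any
points $(x_1,\tau_1),\dots,(x_m,\tau_m)$ of $G$ there are $M\in\mathcal M$ and
$\kappa$ with
\begin{equation}\label{eq:interp}
\Lambda(\tau_j)=\kappa+M(\tau_j),\qquad M'(\tau_j)\le x_j\qquad(1\le j\le m).
\end{equation}

Fix $r>1$ and let $G_r$ be the part of $G$ with $x\in[1/r,r]$. Take $k=m+2$ and
\[
Q_0:=\Big(\delta,\dots,\delta,\frac{1-m\delta}2,\frac{1-m\delta}2\Big).
\]
For $Q$ near $Q_0$, $x_1,\dots,x_m\in[1/r,r]$ and $v\in[1/4,1/2]$, define $P$ by
$p_j:=q_j/x_j$ for $j\le m$, the remaining mass being split in proportions $v$ and
$1-v$. When $\delta$ and $|Q-Q_0|$ are small, $\phi(Q,P)$ is uniformly close to
$\phi((\frac12,\frac12),(v,1-v))$. The latter is $0$ at $v=1/2$ and equals some
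$s_0>0$ at $v=1/4$. Fix a small $\delta$. For $Q$ near $Q_0$, every level in
$[s_0/4,3s_0/4]$ is then attained for some $v$, whatever $x_1,\dots,x_m$. By
convexity, such a $P$ is not a local minimizer of $\phi(Q,\cdot)$.

Apply Lemma \ref{lem:transfer} with $s_1=s_0/3$ and $s_2=2s_0/3$. We obtain a
single $u$ such that, for \emph{every} choice of $m$ points of $G_r$, the
relations (\ref{eq:transfer}) hold for $j\le m$ with $y_j=\Lambda(\tau_j)$ and some
$M,\kappa$. The second coordinates of $G_r$ fill a nondegenerate interval. On it
$\Lambda$ is strictly increasing, since $x\in\partial\Lambda(\tau)$ for
$(x,\tau)\in G$. Suppose that $u_i>u_j$ for some $i,j\le m$, and choose
$\tau_i<\tau_j<\tau_i+u_i-u_j$. Then $y_i<y_j$, whereas (\ref{eq:transfer}) gives
$y_i\ge y_j$ because $M$ is nondecreasing. Hence $u_1=\dots=u_m$, and a
translation of $M$ gives (\ref{eq:interp}). Since $r$ is arbitrary, the claim is
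proved.

Now take a dense sequence $(x_j,\tau_j)$ in $G$ starting with $(1,0)$. Its second
coordinates are dense in an interval with endpoints $\alpha<\beta$. Let $M_m$
satisfy (\ref{eq:interp}) for the first $m$ points, and let $\nu_m$ be its measure.
The mass of $\nu_m$ is $M_m'(0)\le1$, so along a subsequence $\nu_m$ converges
vaguely on $[0,\infty)$ to some $\nu$ of mass at most $1$. Put
$\mu(t):=\int e^{wt}\nu(dw)$.

For $t<\beta$ pick $\tau_j>t$. The bound $\int e^{w\tau_j}\nu_m(dw)\le x_j$ shows
that $M_m'\to\mu$ pointwise and boundedly on $(-\infty,t]$. Integrating between
points of the sequence, and using continuity, we get
\[
\Lambda'=\mu\quad\text{on }(\alpha,\beta).
\]
In particular $\nu\ne0$. Moreover $\mu(\tau_j)\le x_j$ for all $j$ by Fatou's
lemma, and $\inf_jx_j=0$. This forces $\alpha=-\infty$ and $\nu(\{0\})=0$.

Thus $\mu$ increases strictly and continuously on $(-\infty,\beta)$, from $0$ to
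some $x_\beta\le\infty$. The set $G$ consists of the points $(\mu(t),t)$,
$t<\beta$, and of the points $(x,\beta)$, $x\ge x_\beta$. So $\varphi$ is
differentiable and $\varphi'(\mu(t))=t$ for $t<\beta$.

It remains to see that $\nu$ has mass $1$. If $\beta>0$, this follows from
$(1,0)\in G$. If $\beta=0$, the mass of $\nu$ is $x_\beta\le1$ and $\varphi$
vanishes on $[x_\beta,\infty)$. As $\varphi$ does not vanish on a neighborhood of
$1$, we have $x_\beta=1$. Take $Z$ with law $\nu$.
\end{proof}

\subsection{From the divergence function to the scheme}

The scheme below is a variant of the Poisson--Kingman models \cite{Pitman}. The
computation is the usual one for independent increments \cite{LS}, with an
additional gamma component which produces the affine part of $\varphi$.

\begin{proof}[Proof that (b) implies (c)]
Let $\nu$ be the law of $Z$ and $\mu(t):=\EE e^{tZ}$. Put $a=a_n:=\sqrt n$ and
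$\beta_a:=\beta+a^{-1/4}$. Let $(w_i)$ be a Poisson process on $(0,\infty)$ with
intensity
\[
a\,w^{-1}\nu(dw)+\sqrt a\;w^{-1}e^{-\beta_aw}\,dw,
\]
the second term being omitted if $\beta=\infty$. Give the points i.i.d.\ labels
$Y_i$ with law $P$. Condition on the event
$\Omega:=\{|\sum_iw_i-a|\le a^{3/4}\}$, and draw $X_1,\dots,X_n$ independently from
\[
H:=\sum_iw_i\delta_{Y_i}\Big/\sum_iw_i .
\]
We show below that $\Omega$ has positive probability for large $n$. For the
remaining $n$, use i.i.d.\ sampling. Since $\Omega$ does not involve the labels,
(S1) and (S2) hold.

Before conditioning, the masses $N_j:=\sum_{i:Y_i=j}w_i$ are independent. Each is
the sum of a variable $N_j^0$ with cumulant generating function $ap_jM$ and, if
$\beta<\infty$, of an independent gamma variable $\Gamma_j$ with shape
$p_j\sqrt a$ and rate $\beta_a$. For $t<\beta$ we have
$\log\EE e^{tN_j}=ap_jM(t)+o(a)$. Chernoff's bound and (\ref{eq:chernoff}) give
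\begin{equation}\label{eq:upper}
\lim_{\varepsilon\to0}\limsup_n\frac1a\log\PP(|N/a-Q|<\varepsilon)
\le-\phi(Q,P).
\end{equation}

For the lower bound, fix $t<\beta$. Exponential tilting by $t$ and Chebyshev's
inequality give
\[
\PP\big(|N_j^0-ap_j\mu(t)|\le a^{2/3}\big)\ge
\exp\{-ap_j\varphi(\mu(t))-o(a)\}.
\]
If $\beta<\infty$, the gamma density gives, for each $z\ge0$,
\[
\PP(az+1\le\Gamma_j\le az+2)\ge\exp\{-a\beta z-o(a)\}.
\]
If $x_j=\mu(t)$ for some $t<\beta$, use this $t$ and $z=0$. Otherwise
$\beta<\infty$, $x_j\ge\mu(\beta-)$, and $\varphi$ has slope $\beta$ beyond
$\mu(\beta-)$. Then use $z=q_j-p_j\mu(t)$ and let $t\uparrow\beta$. In both cases
we obtain
\begin{equation}\label{eq:lower}
\liminf_n\frac1a\log\PP\Big(\max_j|N_j-aq_j|\le2a^{2/3}\Big)\ge-\phi(Q,P).
\end{equation}

For large $n$ the event in (\ref{eq:lower}) is contained in $\Omega$. Taking $Q=P$
shows that $\PP(\Omega)=e^{-o(a)}$. On $\Omega$ we have $|H-N/a|\le a^{-1/4}$.
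Finally, by Hoeffding's inequality, the conditional probability given $H$ that
$|P_n-H|>\varepsilon$ is at most $2ke^{-2n\varepsilon^2/k^2}$, which is negligible
at speed $\sqrt n$. So (\ref{eq:upper}) and (\ref{eq:lower}) yield (c).
\end{proof}

\begin{rem}\rm
This scheme is defined on any measurable space. Its likelihood on each finite
partition is the $\varphi$-divergence on that partition.
\end{rem}

\section{Maximum likelihood and the classical divergences}\label{sec:ex}

Call $\varphi$ a \emph{likelihood} if it satisfies the conditions of Theorem
\ref{th:main}. We first return to the weights of \cite{BC}.

\begin{cor}
Let $W$ have mean $1$ and a moment generating function which is finite near $0$.
Assume that $\varphi^W$ is finite on $(0,\infty)$. Then $\varphi^W$ is a
likelihood if and only if $W$ is nonnegative and infinitely divisible.
\end{cor}

\begin{proof}
Here $\beta>0$, and $\Lambda(t)=\log\EE e^{tW}$ near $0$. Under (b) this function
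has the form (\ref{eq:M}) near $0$, which determines the law of $W$. Conversely,
if $W$ is nonnegative and infinitely divisible, its cumulant generating function
is (\ref{eq:M}) for a probability measure $\nu$. Since $W\ge\nu(\{0\})$,
finiteness of $\varphi^W$ forces $\nu(\{0\})=0$, and (\ref{eq:chernoff}) holds.
\end{proof}

The function $\varphi^{\#}(x):=x\varphi'(x)-\varphi(x)$ is, up to a shift of the
argument, the residual adjustment function of Lindsay \cite{Lindsay}. It measures
the effect on the estimating equation of a cell observed $x$ times as often as
expected. For the classical MLE it is $x-1$.

\begin{cor}
If $\varphi$ is a likelihood, then $\varphi'(0+)=-\infty$ and $\varphi^\#$ is
concave. If moreover $\varphi''(1)=1$, then $\varphi^\#(x)\le x-1$ for all $x$.
\end{cor}

\begin{proof}
The first assertion follows from (\ref{eq:Z}). At $x=\mu(t)$ the derivative of
$\varphi^\#$ is $\mu(t)/\mu'(t)$, which is positive and nonincreasing because
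$\mu$ is log-convex. Beyond $\mu(\beta-)$ the derivative is $0$.
\end{proof}

Thus no divergence which is a likelihood reacts more strongly to overfull cells
than the classical one. Here are some examples.

\begin{itemize}
\item \emph{Power divergences.} $\varphi_\gamma$ is a likelihood if and only if
$\gamma\le1$. For $\gamma=1$ take $Z=1$. For $\gamma<1$ the inverse of
$\varphi_\gamma'$ is $(1-(1-\gamma)t)^{-1/(1-\gamma)}$, so $Z$ has a gamma law.
This covers the Hellinger, empirical likelihood and Neyman chi-square criteria. For
$\gamma>1$, $\varphi_\gamma'(0+)$ is finite.

\item \emph{Jensen--Shannon.} Here $\varphi'(x)=\log(2x/(1+x))$, with inverse
$e^t/(2-e^t)$. This is a likelihood, with $Z$ geometric.

\item \emph{Truncated Kullback--Leibler.} The function with
$\varphi'(x)=\min(\log x,\beta)$, $0<\beta<\infty$, is a likelihood with $Z=1$, and
$\varphi^\#$ is bounded. It is not the Chernoff function of any weight, since that
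weight would have to be Poisson.

\item \emph{Total variation} $|x-1|$, \emph{triangular discrimination}
$(x-1)^2/(x+1)$ and the \emph{negative exponential disparity} $e^{1-x}+x-2$ are not
likelihoods, because $\varphi'(0+)$ is finite.

\item \emph{Jeffreys' divergence} $\varphi_0+\varphi_1$ is not a likelihood,
although both terms are. Indeed (\ref{eq:Z}) would give
$\EE e^{tZ}-e^{t-1}\to1$ as $t\to\infty$. Then $Z\le1$, $\PP(Z=1)=e^{-1}$ and
$\EE[e^{tZ};Z<1]\to1$. Since $Z>0$, the last limit can only be $0$ or $\infty$.
\end{itemize}

For Pearson's chi-square the obstruction already appears with three cells.

\begin{proposition}
Let $\varphi$ be $C^2$ near $1$, with $x\varphi''(x)$ positive and strictly
increasing there. This holds for $\varphi_\gamma$, $\gamma>1$. Then there is no
$k\ge3$ for which $\phi$ is a Maximum Likelihood criterion on $k$ cells.
\end{proposition}

\begin{proof}
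Suppose otherwise. Apply Lemma \ref{lem:transfer} with $Q_0$ uniform and with
$0<s_1<s_2$ small. The level set $\{P:\phi(Q,P)=s\}$ then meets every ray issued
from $Q$, and on it all ratios $x_j$ lie in the given neighborhood of $1$. Since
$k\ge3$, for $i\ne j$ there is a ray on which $x_i=x_j$. Nearby rays give points of
the level set with $x_j-x_i$ positive and arbitrarily small. As in the proof of
Theorem \ref{th:main}, this excludes $u_i>u_j$. So $u$ is constant.

Choose a point of the level set with $x_1<x_2$. Then (\ref{eq:interp}) holds at
$\tau_1<\tau_2$. Thus $M'$ and $\Lambda'$ have the same positive integral over
$[\tau_1,\tau_2]$, and $M'\le\Lambda'$ at both ends. But
$(\log\Lambda')'=1/(x\varphi''(x))$, with $x=\Lambda'$, is strictly decreasing.
So $\log M'-\log\Lambda'$ is strictly convex, and $M'<\Lambda'$ on
$(\tau_1,\tau_2)$. This is a contradiction.
\end{proof}

\section{Maximum likelihood and decomposable criteria}\label{sec:dec}

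Many criteria in use are sums over the cells without being
$\varphi$-divergences. Under regularity, none of them is a further solution.

\begin{theo}\label{th:dec}
Let $D(Q,P)=\sum_jd(q_j,p_j)$, where $d$ is real analytic on $(0,1)^2$ and
$\partial_q\partial_pd<0$. Assume Fisher consistency: $D(Q,\cdot)$ is minimal at
$Q$ for all $k$ and all $Q\in\Delta_k$. Then $D$ is a Maximum Likelihood criterion
on $k$ cells for every $k$ if and only if
\[
d(q,p)=p\,\varphi(q/p)+g(q)+cp
\]
for a function $g$, a constant $c$ and a divergence function $\varphi$ satisfying
(\ref{eq:Z}).
\end{theo}

\begin{proof}
The terms $g(q)+cp$ do not affect (\ref{eq:order}). By Theorem \ref{th:main}, it is
enough to show that a Maximum Likelihood criterion has the stated form for some
divergence function $\varphi$.

Put $y:=-\partial_pd$ and $\tau:=\partial_qd$, so that
$\partial_qy=-\partial_p\tau>0$. Fisher consistency with three cells shows that
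$y(q,q)$ is constant. Subtracting $cp$ from $d$, we may assume that it is $0$. Then
$y<0$ for $q<p$, and $\partial_py=-\partial_qy<0$ on the diagonal. Choose an open
disc $O\subset\{0<q<p<1/4\}$ on which $\partial_py<0$, and put
$\sigma:=-\partial_py/\partial_qy$. This is the slope $dq/dp$ of the level curves of
$y$. It is also the derivative $dy/d\tau$ for fixed $q$.

Take $(q_1,p_1)$ and $(q_2,p_2)$ in $O$ with the same value of $y$. We claim that
\begin{equation}\label{eq:slope}
\sigma(q_2,p_2)=\sigma(q_1,p_1)\le q_1/p_1 .
\end{equation}
Complete these points into $Q_0,P_0\in\Delta_4$ with $q_3<p_3$ and $q_4>p_4$. Then
$y(q_3,p_3)\ne y(q_4,p_4)$. By the implicit function theorem, for all
$(Q',s,p_1',p_2')$ in a neighborhood of $(Q_0,D(Q_0,P_0),p_1,p_2)$ there is $P'$ with
first coordinates $p_1',p_2'$ and $D(Q',P')=s$, which is not a critical point of
$D(Q',\cdot)$.

Take $Q'$, $s$ and $u$ from Lemma \ref{lem:transfer}, with $(Q',s)$ as close as we
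wish to $(Q_0,D(Q_0,P_0))$. Write $t_j:=\tau(q_j',p_j')+u_j$ and
$y_j:=y(q'_j,p'_j)$. Since each $M$ is convex and nondecreasing,
(\ref{eq:transfer}) gives, for all $(p_1',p_2')$ in a fixed neighborhood of
$(p_1,p_2)$,
\begin{equation}\label{eq:mono}
t_1\ge t_2\ \Longrightarrow\ 0\le y_1-y_2\le(q_1'/p_1')(t_1-t_2),
\end{equation}
and the same with the indices exchanged.

The curve $\{y_1=y_2\}$ passes close to $(p_1,p_2)$. On it $t_1=t_2$. Indeed, if
say $t_1>t_2$, a small increase of $p_1'$ would give $y_1<y_2$ and contradict
(\ref{eq:mono}). Differentiating along the curve gives
$\sigma(q_1',p_1')=\sigma(q_2',p_2')$. Starting from the curve and decreasing $p_1'$
alone, (\ref{eq:mono}) gives $\sigma(q_1',p_1')\le q_1'/p_1'$. Letting $Q'\to Q_0$
proves (\ref{eq:slope}).

So the level curve of $y$ through $(q,p)\in O$ is locally a straight line, with
slope $\sigma\le q/p<1$. By analyticity, $y$ is a negative constant on the whole
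intersection of this line with $(0,1)^2$. If $\sigma<q/p$, the line would meet the
diagonal at $(q-\sigma p)/(1-\sigma)\in(0,p)$, where $y=0$. Hence $\sigma=q/p$,
that is, $q\,\partial_qy+p\,\partial_py=0$ on $O$. By analyticity this identity
holds on $(0,1)^2$.

Therefore $y=\psi(q/p)$ for a function $\psi$ on $(0,\infty)$ with $\psi(1)=0$ and
$\psi'>0$. Define $\varphi$ by $x\varphi''(x)=\psi'(x)$ and
$\varphi(1)=\varphi'(1)=0$. Then $\partial_p[p\varphi(q/p)]=-\psi(q/p)=\partial_pd$,
which completes the proof.
\end{proof}

For a Bregman divergence with an analytic generator $f$, $f''>0$, we have
$y=f''(p)(q-p)$. This is a function of $q/p$ only when $f''(p)$ is proportional to
$1/p$. Among these criteria, only the multiples of the Kullback--Leibler divergence
are thus Maximum Likelihood criteria on all finite spaces. In particular, least
squares and the density power divergences of positive order \cite{BHHJ} are not.

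\section{Proof of Lemma \ref{lem:comparison}}\label{sec:proof}

\begin{proof}
The idea is to change the labels of blocks of total mass $O(h)$, so as to pass from
$P$ tilted by $t$ to $P^h$ tilted by $t^h$.

Fix $n$, write $a:=a_n$, and condition on the partition of Lemma
\ref{lem:partition}. In the special case, fix $\eta>0$ and keep only the partitions
in $\Omega_\eta:=\{\max_iV_i\le\eta\}$. In the general case, put $\eta:=0$ and let
$\Omega_\eta$ be the sure event. Let $w_i:=aV_i$. Call block $i$ \emph{small} if
$w_i\le A$, and \emph{large} otherwise. There are at most $a/A$ large blocks. To
each block we attach a measure $g_i$ and a Markov kernel $K_i$ on $\{1,\dots,k\}$.

\emph{Small blocks.} Put $g_i(j):=p_je^{w_it_j}$ and
$g_i'(j):=p_j^he^{w_it_j^h}$. From $e^z\ge1+z$ and (\ref{eq:adm}),
\[
|g_i'|\ge\sum_j(p_j+h\rho_j+hw_ib_j)e^{w_it_j}\ge|g_i|.
\]
Since $w_i\le A$, we have $g_i'(j)/g_i(j)=1+O(h)$, uniformly in $i$, $j$ and $n$.
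Hence $g_i'/|g_i'|\ge(1-c_Ah)\,g_i/|g_i|$ for a constant $c_A>0$. Let $K_i$ keep the
label with probability $1-c_Ah$, and otherwise redraw it from the law which makes
$g_i/|g_i|$ go to $g_i'/|g_i'|$. Then
\begin{equation}\label{eq:small}
g_iK_i=\frac{|g_i|}{|g_i'|}\,g_i'\le g_i' .
\end{equation}

\emph{Large blocks.} Put $g_i:=P$. Fix a cell $j^*$ at which $t$ is maximal. Let
$K_i=K$ send the label to $j^*$ with probability $Lh$ and keep it otherwise. In the
general case take $L:=0$. In the special case choose $L\ge0$ such that
$b_j/p_j+L(t_{j^*}-t_j)>0$ for all $j\notin J$. Since $t^h_j\ge t_j$ for $j\in J$, in
both cases we have, for small $h$,
\begin{equation}\label{eq:large}
\sum_lK(j,l)\,t^h_l\ge t_j\quad\text{for all }j,\qquad PK\le(1+Ch)P^h,
\end{equation}
where $C$ does not depend on $A$.

\emph{Comparison.} Let $\Gamma$ be the product over all blocks of the measures
$g_i(j)K_i(j,l)$. It is a finite measure on pairs $(Y,Y')$ of label configurations.
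Let $P_n$ and $P_n'$ be the corresponding empirical measures, and put
\[
U:=\sum_{i\text{ large}}V_i\,t_{Y_i},\qquad
U':=\sum_{i\text{ large}}V_i\,t^h_{Y_i'} .
\]
By (\ref{eq:small}) and (\ref{eq:large}), for any sets $B$ and $B'$,
\begin{align}
\EE_P\big[e^{a\langle t,P_n\rangle};P_n\in B\mid V\big]
&=\int e^{aU}\mathbf 1_B(P_n)\,d\Gamma,\label{eq:first}\\
\EE_{P^h}\big[e^{a\langle t^h,P_n\rangle};P_n\in B'\mid V\big]
&\ge(1+Ch)^{-a/A}\int e^{aU'}\mathbf 1_{B'}(P_n')\,d\Gamma.\label{eq:second}
\end{align}

Given $Y$, the labels $Y_i'$ are independent with laws $K_i(Y_i,\cdot)$. The mass of
the blocks whose label changes has mean at most $(c_A+L)h$. Put $C_A:=8(c_A+L)$. By
Markov's inequality, $|P_n'-P_n|\le C_Ah$ with probability at least $3/4$. Put
$T:=\max_j|t_j^h|$. In the general case $U'\ge U$ surely. In the special case $U'$
has mean at least $U$ by (\ref{eq:large}), and variance at most $\eta T^2$. So in
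both cases $U'\ge U-2T\sqrt\eta$ with probability at least $3/4$. Whatever $Y$, the
two events hold together with probability at least $1/2$.

Insert this in (\ref{eq:first}) and (\ref{eq:second}), and integrate over the
partition. For every $n$ and every $\varepsilon>0$,
\begin{multline*}
\EE_{P^h}\big[e^{a\langle t^h,P_n\rangle};\,|P_n-Q|\le\varepsilon+C_Ah\big]\\
\ge\tfrac12\,e^{-a(Ch/A+2T\sqrt\eta)}\;
\EE_P\big[e^{a\langle t,P_n\rangle};\,|P_n-Q|<\varepsilon,\ \Omega_\eta\big].
\end{multline*}

\emph{Passage to the limit.} Apply $\limsup_na^{-1}\log$ to both sides. For small
$h$ and $\varepsilon$, the ball on the left is a compact subset of $\Delta_k$.
Covering it by finitely many small balls and using (\ref{eq:R}), we bound the left
side by
\[
\max_{|Q'-Q|\le\varepsilon+C_Ah}\{\langle t^h,Q'\rangle-R(Q',P^h)\}.
\]
Since $R(Q,P)<\infty$, the restriction to $\Omega_\eta$ does not change the
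exponential order of the right side, which is at least
\[
\langle t,Q\rangle-R(Q,P)-\varepsilon\max_j|t_j|-Ch/A-2T\sqrt\eta .
\]
Let $\eta\to0$ and then $\varepsilon\to0$. By Lemma \ref{lem:lsc}, any limit point
$Q^h$ of the maximizers satisfies $|Q^h-Q|\le C_Ah$ and (\ref{eq:comparison}).
\end{proof}

\end{document}
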